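\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title[Self-certifying particle filters]{Self-certifying particle filters
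and importance sampling type corrections for log-concave state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An approximate marginal Markov chain can be corrected by weighting its
states with particle filters. Using the correction to validate the
approximation presumes that a filter which misses most of the posterior mass
shows some sign of failure. In general this is false. We prove that it is
true when the transition and observation densities are log-concave in the
states, for filters with multinomial resampling and bootstrap,
linear-Gaussian or Laplace-twisted proposals. Consider one run with $m\ge T$
particles and $T$ observations. With high probability, the relative error of
the likelihood estimate and the error of a bounded smoothing expectation are
at most an explicit factor times a standard error read from the genealogy of
the run, whenever this product is at most one half. For the bootstrap filter
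the factor is polylogarithmic in $m$ and $T$ and does not depend on the
dimension. For the other proposals it also involves a radius of the particle
cloud, which is checked during the run. No mixing condition and no bound on
the weights or their variances is needed. We obtain a similar certificate for
the error of the whole correction phase, with no condition on the
hyperparameter posterior. Under a standard stability condition, bootstrap
filters pass the checks with a number of particles nearly linear in $T$. The
proof compares the filter from both sides with a branching process, whose
non-linear backward equation preserves log-concavity.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Much of exact Bayesian computation for state space models rests on the
unbiasedness of the particle filter. Unbiasedness says little about a given
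run. The expectation may be carried by events which are too rare to occur,
and then repeated runs can agree with each other and all be wrong.

This matters for the two-phase method of Vihola, Helske and Franks
\cite{vhf}. They run Markov chain Monte Carlo (MCMC) on an approximate
hyperparameter posterior, and correct the output with importance sampling
(IS) type weights computed by independent particle filters. They propose the
second phase as a way to validate approximate inference. Their confidence
intervals are asymptotic, however, and need weights of finite variance, which
is a doubtful assumption for Gaussian proposals \cite{ksc}. It remains to ask
whether a correction phase of finite length can establish its own accuracy.

We show that it can, in a class of models which includes the Poisson and
stochastic volatility examples of \cite{vhf}. Group the particles into
families according to their ancestor at time one, and let $\hat\sigma_t^2$ be
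the sum of the squared normalised family weights at time $t$. Take a bootstrap
filter with multinomial resampling and $m\ge T$ particles, in a model with
log-concave densities. We prove that, outside an event of probability
$\alpha$,
\begin{equation}
  \max_{t\le T}\hat\sigma_t\le\sigma
  \quad\text{implies}\quad
  \Big|\frac{L}{\hat L}-1\Big|
  \le C\sigma\log(2mT)\sqrt{\log(3T/\alpha)},
  \label{eq:intro}
\end{equation}
provided the right-hand side is at most $1/2$. Here $L$ is the likelihood,
$\hat L$ is its estimate and $C$ is an absolute constant. No feature of the
model enters the bound. The result extends to smoothing expectations and to
Gaussian proposals. It also extends to the correction phase as a whole, where
the joint posterior of hyperparameters and states need not be log-concave.

One cannot obtain \eqref{eq:intro} by checking $T$ importance sampling steps
one at a time. The weights can be nearly constant at every step while
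$\hat L/L$ is exponentially small (Example \ref{ex:stepwise}). The value of a
particle depends on the future observations, and the filter learns this value
only through descendants which may themselves miss most of it. We describe
the part of the posterior which the filter can reach by a non-linear backward
equation. Two supermartingales show that a small $\hat\sigma_T$ makes this
part insensitive to a change of resolution. The equation preserves
log-concavity, and a dilation inequality then shows that an insensitive part
must be nearly the whole posterior.

\subsection{Related work}

The closest work is that of Chan and Lai \cite{chan-lai} and of Lee and
Whiteley \cite{lee-whiteley}, who estimate the variance of a particle filter
from the genealogy of one run; see also \cite{olsson-douc}. Our statistic is
theirs: the estimate of the relative variance of $\hat L$ in
\cite{lee-whiteley} is $1-(1-1/m)^{-T}(1-\hat\sigma_T^2)$. They establish
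consistency as $m\to\infty$ for a fixed model, which does not tell whether a
given $m$ is large enough.

Non-asymptotic bounds for sequential Monte Carlo are mostly a priori, and
involve mixing constants, drift conditions or bounds on weights
\cite{del-moral,cdg,whiteley,alv,lefay}. The results which relate accuracy to
an effective sample size \cite{wlh,huggins-roy} also involve constants of the
model. A stochastic lower bound for $L$ follows from Markov's inequality, and
an upper bound is available if one has an exact posterior draw \cite{bdmc}.
Log-concave functions can be integrated in polynomial time by other
algorithms \cite{lovasz-vempala}, but this gives no information on the output
of a filter. We know of no earlier two-sided finite-sample bound for a filter
with resampling that is computed from its output and needs no such constants.

For plain IS, Chatterjee and Diaconis \cite{chatterjee-diaconis} show that the
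empirical variance is not a valid diagnostic. They propose the largest
normalised weight instead, and note that it can fail too. Some assumption on
the model is unavoidable \cite{bahadur-savage,xu}. Dehaene \cite{dehaene} uses
log-concavity to exclude hidden mass when assessing a Laplace approximation,
together with bounds on third derivatives.

Our backward equation is the classical equation for the Laplace functional of
a branching process with Poisson offspring. Filters of that kind are studied
in \cite{cmn}. We also use the negative association of multinomial counts
\cite{dubhashi-ranjan}, Pr\'ekopa's theorem \cite{prekopa}, and the dilation
inequality of Nazarov, Sodin and Volberg \cite{nsv}.

\subsection{Outline}

Section \ref{sec:method} describes the algorithms and the models, and states
the two main certificates. Section \ref{sec:notation} collects notation and
the results which we quote. Section \ref{sec:visible} introduces the visible
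mass and states its two key properties. Section \ref{sec:general} proves a
general certificate, which allows individually noisy filters, and Section
\ref{sec:main-proofs} deduces the main results from it. Section
\ref{sec:efficiency} concerns the cost of a certificate and the need for its
ingredients. Section \ref{sec:discussion} discusses limitations. The
remaining proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The proposed validation methodology}
\label{sec:method}

Let $\theta$ be a hyperparameter with prior density $\mathrm{pr}$, and let
$z_1,\ldots,z_T\in\R^d$ be latent states. The data are fixed. For each
$\theta$, the joint density of states and data is written as
\[
  p(z_{1:T})=\prod_{t=1}^T M_t(z_t\mid z_{1:t-1})\,G_t(z_{1:t}),
\]
where the $M_t$ are proposal densities and the $G_t$ are finite non-negative
potentials. All functions are Borel, and $\theta$ is usually suppressed. The
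likelihood is $L(\theta)=\int p$, and the posterior is
$\pi\propto\mathrm{pr}\cdot p$. We fix a function $f(\theta,z_{1:T})$ with
values in $[0,1]$, and write $f^*(\theta)=L(\theta)^{-1}\int fp$.

\subsection{An algorithmic description}

The filter is the standard one, with $m\ge2$ particles and a family label
attached to each particle.

\begin{algorithm}[Particle filter]
\label{alg:pf}
Draw $\bar Z_1^{(1)},\ldots,\bar Z_1^{(m)}$ independently from $M_1$, and set
$J_1^{(i)}=i$ and $U_1=1$. For $t=1,\ldots,T$:
\begin{enumerate}[label=(\roman*)]
\item Set $\omega_t^{(i)}=G_t(\bar Z_t^{(i)})$ and
  $U_{t+1}=U_t\,m^{-1}\sum_i\omega_t^{(i)}$.
\item If $t<T$, then independently for each $i$ choose a parent $a$ with
  probability proportional to $\omega_t^{(a)}$. Form $\bar Z_{t+1}^{(i)}$ by
  extending the path $\bar Z_t^{(a)}$ with a draw from $M_{t+1}$, and set
  $J_{t+1}^{(i)}=J_t^{(a)}$.
\end{enumerate}
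\end{algorithm}

If all weights vanish, the filter stops and its later outputs are zero. The
estimates of $L$ and $f^*$ are $\hat L=U_{T+1}$ and
$\hat f=\sum_i\omega_T^{(i)}f(\theta,\bar Z_T^{(i)})/\sum_i\omega_T^{(i)}$.
The weight of family $j$ and the \emph{genealogical standard error}
$\hat\sigma_t$ are given by
\[
  Y_t^j\defeq\frac{U_t}{m}\sum_{i:\,J_t^{(i)}=j}\omega_t^{(i)}
  \qquad\text{and}\qquad
  \hat\sigma_t^2\defeq\frac{\sum_j (Y_t^j)^2}{(\sum_j Y_t^j)^2}.
\]
Note that $\sum_jY_t^j=U_{t+1}$.

The method of \cite{vhf} uses an approximate likelihood $L_a>0$.
\begin{enumerate}[leftmargin=5em]
\item[Phase 1:] Generate $\Theta_1,\ldots,\Theta_n$ by MCMC with invariant
  density $\pi_a\propto\mathrm{pr}\cdot L_a$.
\item[Phase 2:] Run Algorithm \ref{alg:pf} independently at each $\Theta_k$.
  Set $\xi_k(f)=\hat L_k\hat f_k/L_a(\Theta_k)$, and let
  $\Xi=\sum_k\xi_k(1)$.
\end{enumerate}
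With $w_k\defeq L(\Theta_k)/L_a(\Theta_k)$, the IS type estimator and its ideal
counterpart are
\[
  E_n(f)\defeq\frac{\sum_k\xi_k(f)}{\Xi}
  \qquad\text{and}\qquad
  E_n^*(f)\defeq\frac{\sum_k w_kf^*(\Theta_k)}{\sum_k w_k}.
\]
Their difference is the error of Phase 2. We also use the pooled statistic
\[
  \hat\sigma^2\defeq\frac{1}{\Xi^2}\sum_{k=1}^n\sum_{j=1}^m
  \bigg(\frac{Y_{k,T}^j}{L_a(\Theta_k)}\bigg)^2 .
\]
It is at most $\sum_k\xi_k(1)^2/\Xi^2$, the reciprocal of the usual effective
sample size of the Phase 2 weights.

\subsection{Log-concave models}

Log-concave functions are allowed to take the value zero.

\begin{assumption}
\label{a:lc}
The numbers $\bar U_{t+1}\defeq\int\prod_{s\le t}M_sG_s\,\ud z_{1:t}$,
$t=1,\ldots,T$, are positive and finite. There are known functions
$\varphi_t(z_{1:t})=\frac12|A_tz_{1:t}-\mathbf{b}_t|^2$, with matrices $A_t$
and vectors $\mathbf{b}_t$, such that for $\psi_t\defeq e^{-\varphi_t}$ the
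functions
\[
  C_1\defeq\frac{M_1}{\psi_1},\qquad
  C_t\defeq\frac{\psi_{t-1}G_{t-1}M_t}{\psi_t}\quad(2\le t\le T),\qquad
  C_{T+1}\defeq\psi_TG_T
\]
are log-concave, jointly in the states on which they depend.
\end{assumption}

We put $\bar U_1=1$. Since $p=\prod_tC_t$, the smoothing density $p/L$ is
log-concave.

\begin{example}
\label{ex:models}
Let $p=\prod_t\mu_t(z_t\mid z_{t-1})g_t(z_t)$, where the transition densities
$\mu_t$ are jointly log-concave and the observation likelihoods $g_t$ are
log-concave. Linear dynamics with log-concave noise densities qualify. So do
Poisson, binomial, negative binomial and gamma observations with logarithmic
or logistic links, and the stochastic volatility likelihood
$g_t(z)\propto\exp(-z/2-y_t^2e^{-z}/2)$. Suppose that $L>0$. The following
filters satisfy Assumption \ref{a:lc} if the $\bar U_t$ are finite, which is
automatic when the $g_t$ are bounded or the dynamics are linear-Gaussian.
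\begin{enumerate}[label=(\roman*)]
\item The bootstrap filter has $M_t=\mu_t$ and $G_t=g_t$. Take $\varphi_t=0$.
\item Let $M_t$ be any non-degenerate linear-Gaussian density, and
  $G_t=g_t\mu_t/M_t$. Take $\psi_t\propto M_t$. Then $C_1$ is constant and
  $C_{t+1}\propto g_t\mu_t$. Here $2\varphi_t$ is the squared norm of the
  standardised innovation.
\item The $\psi$-APF of \cite{vhf,gjl} has linear-Gaussian $\mu_t$ and uses
  Gaussian approximations $\tilde g_t$ of $g_t$. With $\tilde\psi_T=\tilde g_T$
  and $\tilde\psi_t=\tilde g_t\int\mu_{t+1}\tilde\psi_{t+1}\,\ud z_{t+1}$, it
  has $M_t=\mu_t\tilde\psi_t/\int\mu_t\tilde\psi_t\,\ud z_t$ and
  $G_t=g_t/\tilde g_t$. Take
  $\varphi_t=\frac12|H_t^{1/2}(z_t-\hat z_t)|^2$, where $H_t$ is the Hessian
  of $-\log\tilde\psi_t$ and $\hat z_t$ is any point, such as the Laplace mode.
  Up to log-affine factors, $C_1=\mu_1$, $C_t=g_{t-1}\mu_t$ and $C_{T+1}=g_T$.
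\end{enumerate}
\end{example}

\subsection{The certificates}

The following property is checked from the output of a filter.

\begin{definition}
A run of Algorithm \ref{alg:pf} is \emph{$(\sigma,\rho)$-regular} if
$\hat L>0$, and $\hat\sigma_t\le\sigma$ and
$\varphi_t(\bar Z_t^{(i)})\le\rho$ for all $t$ and $i$.
\end{definition}

For the bootstrap filter we always take $\rho=0$.

\begin{theorem}[One filter]
\label{thm:single}
Suppose that Assumption \ref{a:lc} holds and $m\ge T$. Fix $\sigma>0$,
$\rho\ge0$ and $\tau\ge1$ such that
\[
  \Delta\defeq3200\,\big(\log(2mT)+8\rho\big)\,\sigma\sqrt\tau\le\tfrac12 .
\]
Outside an event of probability at most $3Te^{-\tau}$, a
$(\sigma,\rho)$-regular run satisfies
\[
  \max\bigg\{\Big|\frac{L}{\hat L}-1\Big|,\ |\hat f-f^*|\bigg\}
  \le\frac{\Delta}{\max\{1,\log(1/\Delta)\}}.
\]
\end{theorem}

In the next result, each filter only has to pass a coarse check. The accuracy
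is governed by the pooled statistic, and so it benefits from averaging over
the $n$ filters.

\begin{theorem}[The correction phase]
\label{thm:phase2}
Suppose that Assumption \ref{a:lc} holds for every $\theta$, and $m\ge T$. The
law of $\Theta_{1:n}$ is arbitrary. Fix $\sigma_0,\sigma>0$, $\rho\ge0$ and
$\tau\ge1$ such that, with $K\defeq\log(2nmT)+8\rho$,
\[
  3200\,K\sigma_0\sqrt{\tau+\log(nT)}\le\tfrac12
  \qquad\text{and}\qquad
  \Delta\defeq3200\,K\sigma\sqrt\tau\le\tfrac12 .
\]
Outside an event of probability at most $6e^{-\tau}$, if all $n$ runs are
$(\sigma_0,\rho)$-regular and $\hat\sigma\le\sigma$, then
\[
  |E_n(f)-E_n^*(f)|\le3\Delta
  \qquad\text{and}\qquad
  \Big|\frac{\sum_kw_k}{\Xi}-1\Big|\le3\Delta .
\]
\end{theorem}

Both theorems are proved in Section \ref{sec:main-proofs}.

\begin{remark}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The theorems bound the probability of issuing a false certificate. A
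  filter which works poorly will usually issue none. Section
  \ref{sec:efficiency} gives conditions under which the checks are passed.
\item The thresholds may be chosen after the run, by a union bound over a
  grid. For instance, $m^{-1/2}\le\hat\sigma_t\le1$, so at most $1+\log_2m$
  dyadic values of $\sigma$ are needed in Theorem \ref{thm:single}.
\item If $\sigma\le m^{-a}$ for a fixed $a>0$, and $\rho$ and $\tau$ are
  $O(\log m)$, then the bound in Theorem \ref{thm:single} is
  $O(\sigma\sqrt\tau)$.
\end{enumerate}
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}
\label{sec:notation}

We write $\nu(h)$ for the integral of $h$ with respect to a measure or density
$\nu$. For a function $h\ge0$ of $z_{1:t}$, define
\[
  \zeta_t^j(h)\defeq\frac{U_t}{m}\sum_{i:\,J_t^{(i)}=j}h(\bar Z_t^{(i)}),
  \qquad \zeta_t\defeq\sum_j\zeta_t^j,
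  \qquad Q_th\defeq G_{t-1}\int M_t\,h\,\ud z_t\quad(t\ge2).
\]
Thus $Y_t^j=\zeta_t^j(G_t)$ and $\hat L\hat f=\zeta_T(G_Tf)$. Let $\cF_t$ be
generated by the filter up to the creation of the particles at time $t$, with
$\cF_0$ trivial. Then $U_t$ is $\cF_{t-1}$-measurable. For $t\ge2$, on
$\{U_t>0\}$, the pairs $(\bar Z_t^{(i)},J_t^{(i)})$ are independent and
identically distributed given $\cF_{t-1}$, and
\begin{equation}
  U_t\,\E\big[h(\bar Z_t^{(1)})\,\ind(J_t^{(1)}=j)\bigm|\cF_{t-1}\big]
  =\zeta_{t-1}^j(Q_th).
  \label{eq:one-step}
\end{equation}

We use two facts on log-concavity. The first is Pr\'ekopa's theorem
\cite{prekopa}: integrating a log-concave function over some of its variables
gives a log-concave function of the others. The second is due to Nazarov,
Sodin and Volberg \cite{nsv}. We quote it in the form of
\cite[inequality (4)]{fradelizi}, with $|\cdot|$ denoting length.

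\begin{theorem}[Dilation inequality]
\label{thm:nsv}
Let $r$ be a log-concave probability measure on a Euclidean space, $A$ a Borel
set and $\epsilon>0$. Let $A^{[\epsilon]}$ be the set of points which belong to
some line segment $I$ with $|I|<(1+\epsilon)|A\cap I|$. Then
$1-r(A^{[\epsilon]})\le(1-r(A))^{1+\epsilon}$.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The visible mass of a particle filter}
\label{sec:visible}

In this section we consider one model with $0<L<\infty$. Fix $R\ge1$ and
arbitrary positive \emph{reference values} $\ell_1,\ldots,\ell_T$. Set
\begin{equation}
  a_t\defeq\frac{R\ell_t}{m},\qquad
  \Gamma\defeq R^2\Big(1-\frac1m\Big)^{-T},\qquad
  \cV_t\defeq\Big\{\frac{\ell_s}{R}\le U_s\le R\ell_s\text{ for all }s\le t\Big\}.
  \label{eq:gamma}
\end{equation}
Let $\kappa(v)\defeq(1-e^{-v})/v$, with $\kappa(0)=1$. This function is
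decreasing, and $e^{-v/2}\le\kappa(v)\le1$ for $v\ge0$.

\begin{definition}[Visible measure]
\label{def:visible}
For $\lambda>0$, define functions of $z_{1:t}$ backwards in time by
\begin{equation}
  u_T\defeq\lambda G_T,\qquad s_t\defeq a_tu_t,\qquad
  \kappa_t\defeq\kappa(s_t),\qquad u_{t-1}\defeq Q_t(\kappa_tu_t).
  \label{eq:recursion}
\end{equation}
The \emph{visible measure} $\nu_\lambda$ has density $\lambda p\prod_t\kappa_t$.
Its total mass is $\Lambda(\lambda)\defeq M_1(\kappa_1u_1)$.
\end{definition}

Without the factors $\kappa_t$, \eqref{eq:recursion} is the usual backward
recursion, and $\Lambda(\lambda)$ would equal $\lambda L$. The factors discount
paths on which a single particle, of mass $a_t$, is worth more than
$1/\lambda$. So $\Lambda(\lambda)/\lambda$ is the part of the likelihood which
is seen at resolution $1/\lambda$. Although we shall not need the fact,
$e^{-\Lambda(\lambda)}$ is the Laplace transform of the likelihood estimate of
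a filter with Poisson numbers of offspring and particle masses $a_t$.

The first key property compares Algorithm \ref{alg:pf} with this recursion in
both directions. It needs no log-concavity.

\begin{proposition}
\label{prop:compare}
For every $\lambda>0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item \label{item:lower}
  For every function $h$ of $z_{1:T}$ with values in $[0,1]$,
  \[
    \E\big[\ind_{\cV_T}\exp\{-\lambda\zeta_T(G_Th)\}\big]\le e^{-\nu_\lambda(h)}.
  \]
\item \label{item:visit}
  Let $F_t\subset(\R^d)^t$ be Borel sets, and let $F$ be the set of paths with
  $z_{1:t}\in F_t$ for some $t$. Then
  \[
    \E\Big[\ind_{\cV_T}\exp\Big\{-\sum_{t,i}(s_t\ind_{F_t})(\bar Z_t^{(i)})\Big\}\Big]
    \le e^{-\nu_\lambda(F)}.
  \]
\item \label{item:upper}
  $\displaystyle
  \E\Big[\ind_{\cV_T}\prod_{j=1}^m\big(2-e^{-\Gamma\lambda Y_T^j}\big)\Big]
  \le e^{\Gamma\Lambda(\lambda)}$.
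\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app:compare}. We measure the sensitivity
of the visible mass to the resolution by
\[
  D(\lambda)\defeq2\Lambda(\lambda)-\Lambda(2\lambda).
\]

\begin{lemma}
\label{lem:defect}
The function $\Lambda$ is continuous and non-decreasing, and
$0<\Lambda(\lambda)\le\lambda L$. With $S\defeq\sum_ts_t$, we have
$D(\lambda)\ge\nu_\lambda(1-e^{-S/2})\ge0$.
\end{lemma}

\begin{proof}
The bounds on $\Lambda$ follow from $0<\kappa_t\le1$. Let $u_t'$ correspond to
$\lambda'\ge\lambda$. The map $u\mapsto u\kappa(au)=(1-e^{-au})/a$ is
increasing and concave, with derivative $e^{-au}$. Hence
$0\le u'_{t-1}-u_{t-1}\le Q_t\big(e^{-s_t}(u'_t-u_t)\big)$, and by iteration
\[
  0\le\Lambda(\lambda')-\Lambda(\lambda)\le(\lambda'-\lambda)\int p\,e^{-S}.
\]
This gives continuity. Since $\prod_t\kappa_t\ge e^{-S/2}$, the choice
$\lambda'=2\lambda$ gives
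$\Lambda(2\lambda)-\Lambda(\lambda)\le\nu_\lambda(e^{-S/2})$, which is the last
claim.
\end{proof}

The second key property is where Assumption \ref{a:lc} enters. It says that if
the visible mass is insensitive, then it is either negligible or nearly
everything.

\begin{proposition}
\label{prop:structure}
Suppose that Assumption \ref{a:lc} holds. Let $\lambda>0$, $B\ge1$, $\rho\ge0$
and $K\defeq B+8\rho$. Let $F$ be the set of paths on which $s_t<e^{-B}$ or
$\varphi_t>\rho$ for some $t$, and put $N\defeq3D(\lambda)+\nu_\lambda(F)$.
\begin{enumerate}[label=(\roman*)]
\item \label{item:dichotomy}
  $\min\{\Lambda(\lambda),\ \lambda L-\Lambda(\lambda)\}\le9KN$.
\item \label{item:refined}
  If $9KN\le\delta\Lambda(\lambda)$ for some $\delta\in[e^{-K},1)$, then
  $\lambda L-\Lambda(\lambda)\le9KN/\log(1/\delta)$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app:structure}.

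%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A general certificate for importance sampling type correction}
\label{sec:general}

We return to $n$ independent filters. Fix positive reference values
$\ell_{k,t}$ before the filters are run. They may come from the approximate
model or from independent pilot runs, and they need not be accurate. We
condition on them and on $\Theta_{1:n}$. Given thresholds $R\ge1$, $\rho\ge0$
and $\sigma>0$, consider the following checks.
\begin{enumerate}[leftmargin=4em]
\item[V1:] $\ell_{k,t}/R\le U_{k,t}\le R\ell_{k,t}$ for all $k$ and all $t\le T$.
\item[V2:] $\varphi_{k,t}(\bar Z_{k,t}^{(i)})\le\rho$ for all $k$, $t$ and $i$.
\item[V3:] $\Xi>0$ and $\hat\sigma\le\sigma$.
\end{enumerate}

\begin{theorem}
\label{thm:general}
Suppose that Assumption \ref{a:lc} holds at $\Theta_1,\ldots,\Theta_n$. Let
$\tau\ge1$, let $\Gamma$ be as in \eqref{eq:gamma}, and suppose that
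\[
  K\defeq\log(2nmT)+8\rho\qquad\text{satisfies}\qquad
  \Delta\defeq800\,K\sigma\sqrt{\Gamma\tau}\le\tfrac12 .
\]
There is a non-random, non-empty set $\cG\subset\{1,\ldots,n\}$ such that,
outside an event of probability at most $3e^{-\tau}$, V1--V3 imply
\begin{equation}
  \bigg|E_n(f)-\frac{\sum_{k\in\cG}w_kf^*(\Theta_k)}{\sum_{k\in\cG}w_k}\bigg|\le\Delta,
  \quad
  \bigg|\frac{\sum_{k\in\cG}w_k}{\Xi}-1\bigg|\le\Delta,
  \quad
  \frac{\sum_{k\notin\cG}\xi_k(1)}{\Xi}\le\Delta .
  \label{eq:general}
\end{equation}
If $\Theta_k$ and $\ell_{k,t}$ do not depend on $k$, then $\cG=\{1,\ldots,n\}$,
and $\Delta$ in \eqref{eq:general} may be replaced by
$\Delta/\max\{1,\log(1/\Delta)\}$.
\end{theorem}

\begin{proof}
Divide the last potential of the $k$th model by $L_a(\Theta_k)$. This
preserves Assumption \ref{a:lc} and does not change the particles. The
likelihood becomes $w_k$, and $\xi_k(h)=\zeta_{k,T}(G_{k,T}h)$. Let
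$\Lambda_k$, $D_k$ and $\nu_k$ be the objects of Section \ref{sec:visible} for
this model, and let $\Lambda=\sum_k\Lambda_k$ and $D=\sum_kD_k$.

Let $\cV$ be the event that V1--V3 hold. If $\P(\cV)\le3e^{-\tau}$, the claims
hold with $\cG=\{1,\ldots,n\}$. So assume that $\P(\cV)>3e^{-\tau}$. Put
\[
  \Lambda_*\defeq\frac{1}{4\sigma}\sqrt{\frac{\tau}{\Gamma}}
  =\frac{200K\tau}{\Delta}\ge400K\tau .
\]

\emph{Step 1: two deviation bounds.} Multiply the bounds of Proposition
\ref{prop:compare} \ref{item:lower} over the independent filters and apply
Markov's inequality. For any $\lambda$ and any $[0,1]$-valued $h_k$, this gives
\begin{equation}
  \P\Big(\cV,\ \lambda\sum_k\xi_k(h_k)<\sum_k\nu_k(h_k)-\tau\Big)\le e^{-\tau}.
  \label{eq:dev-lower}
\end{equation}
We claim also that
\begin{equation}
  \P\big(\cV,\ 2\lambda\Xi>\Lambda(2\lambda)+2\tau\big)\le e^{-\tau}
  \qquad\text{whenever }\Lambda(2\lambda)\le2\Lambda_*.
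  \label{eq:dev-upper}
\end{equation}
Let $\phi(v)=\log(2-e^{-v})$. By Proposition \ref{prop:compare}
\ref{item:upper} at $2\lambda$ and Markov's inequality, outside an event of
probability $e^{-\tau}$ we have on $\cV$
\[
  \sum_{k,j}\phi(2\Gamma\lambda Y_{k,T}^j)\le\Gamma\Lambda(2\lambda)+\tau .
\]
The function $\phi$ is increasing, and $\phi(v)\ge v-v^2$ because $\phi(0)=0$,
$\phi'(0)=1$ and $\phi''\ge-2$. Let
$v_*=\min\{2\Gamma\lambda\Xi,4\Gamma\Lambda_*\}$. By V3, the sum is at least
\[
  \sum_{k,j}\phi(v_*Y_{k,T}^j/\Xi)\ge v_*-\sigma^2v_*^2\ge v_*-\Gamma\tau .
\]
Therefore $v_*\le\Gamma(\Lambda(2\lambda)+2\tau)<4\Gamma\Lambda_*$. So
$v_*=2\Gamma\lambda\Xi$, and \eqref{eq:dev-upper} follows.

\emph{Step 2: the resolution.} If $\Lambda<\Lambda_*$ everywhere, then letting
$\lambda\to\infty$ in \eqref{eq:dev-upper} gives $\P(\cV)\le e^{-\tau}$, a
contradiction. By Lemma \ref{lem:defect} we may therefore fix $\lambda$ with
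$\Lambda(\lambda)=\Lambda_*$. Then
$\Lambda(2\lambda)=2\Lambda_*-D\le2\Lambda_*$. Take $h_k=1$ in
\eqref{eq:dev-lower}. Since $\P(\cV)>2e^{-\tau}$, some outcome satisfies
\[
  2\Lambda_*-2\tau\le2\lambda\Xi\le2\Lambda_*-D+2\tau .
\]
Hence the non-random number $D$ is at most $4\tau$.

\emph{Step 3: the invisible mass.} Let $F_k$ be the set in Proposition
\ref{prop:structure} for the $k$th model, with $B=\log(2nmT)$. Apply
Proposition \ref{prop:compare} \ref{item:visit} to the sets
$\{s_t<e^{-B}\}\cup\{\varphi_t>\rho\}$. Under V2, each of the $nmT$ terms in
the exponents is at most $e^{-B}$. Thus
$e^{-1/2}\P(\cV)\le\exp\{-\sum_k\nu_k(F_k)\}$, and so
$\sum_k\nu_k(F_k)\le\tau$. Define
\[
  \cG\defeq\{k:\Lambda_k\ge\lambda w_k/2\},\qquad
  N_1\defeq\sum_{k\in\cG}(\lambda w_k-\Lambda_k),\qquad
  N_2\defeq\sum_{k\notin\cG}\Lambda_k .
\]
Summing Proposition \ref{prop:structure} \ref{item:dichotomy} over $k$ yields
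\begin{equation}
  N_1+N_2\le9K(12\tau+\tau)=117K\tau .
  \label{eq:n12}
\end{equation}
In particular $N_2<\Lambda_*$, so $\cG$ is non-empty.

\emph{Step 4: conclusion.} Apply \eqref{eq:dev-lower} with
$h_k=f\,\ind(k\in\cG)$ and with $h_k=(1-f)\,\ind(k\in\cG)$, and apply
\eqref{eq:dev-upper}. Outside an event of probability $3e^{-\tau}$, we have on
$\cV$
\[
  \lambda\sum_{k\in\cG}\xi_k(h)\ge\sum_{k\in\cG}\nu_k(h)-\tau
  \quad\text{for }h\in\{f,1-f\},
  \qquad\lambda\Xi\le\Lambda_*+\tau .
\]
As $\sum_{k\in\cG}\nu_k(1)=\Lambda_*-N_2$, these imply
\begin{equation}
  \lambda\Xi\ge\Lambda_*-N_2-2\tau\ge0.7\Lambda_*
  \qquad\text{and}\qquad
  \lambda\sum_{k\notin\cG}\xi_k(1)\le N_2+3\tau .
  \label{eq:xi}
\end{equation}
Write
$\mathcal{E}(h)=\lambda\sum_{k}\xi_k(h)-\lambda\sum_{k\in\cG}w_kh^*(\Theta_k)$.
The density of $\nu_k$ is at most $\lambda p_k$, so
$0\le\sum_{k\in\cG}\big(\lambda w_kh^*(\Theta_k)-\nu_k(h)\big)\le N_1$. Using
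$\sum_k\xi_k(h)=\Xi-\sum_k\xi_k(1-h)$ for the upper bound, we get
\[
  -N_1-2\tau\le\mathcal{E}(h)\le N_2+2\tau\qquad\text{for }h\in\{f,1-f,1\}.
\]
Let $c\in[0,1]$ be the ratio which is subtracted from $E_n(f)$ in
\eqref{eq:general}. Then
\[
  \lambda\Xi\,\big(E_n(f)-c\big)=(1-c)\mathcal{E}(f)-c\,\mathcal{E}(1-f).
\]
By \eqref{eq:n12} and \eqref{eq:xi}, all three quantities in
\eqref{eq:general} are therefore at most
\begin{equation}
  \frac{N_1+N_2+3\tau}{0.7\Lambda_*}\le\frac{120K\tau}{0.7\Lambda_*}\le\Delta .
  \label{eq:final}
\end{equation}

Suppose finally that the models and references are identical. Then $\cG$,
being non-empty, contains every $k$, and $N_2=0$. As V3 holds with positive
probability, $\sigma\ge(nm)^{-1/2}$, and so $\Delta\ge e^{-K}$. Since
$117K\tau\le\Delta\Lambda_*$, Proposition \ref{prop:structure}
\ref{item:refined} applies to each model with $\delta=\Delta$. It gives
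$N_1\le117K'\tau$, where $K'=K/\log(1/\Delta)\ge1$. The first ratio in
\eqref{eq:final} is then also at most $\Delta K'/K$.
\end{proof}

Theorem \ref{thm:general} does not require any single filter to be accurate.
In particular, it certifies an average of many noisy filters at one value of
$\theta$. When the $\Theta_k$ differ, it confines any failure to a set of
filters whose total observed weight is small. That set can be handled by a
bound on the \emph{marginal} weight, which is the design goal suggested in
\cite{vhf}. The random weights $\xi_k(1)$ may still have infinite variance.

\begin{corollary}
\label{cor:mcmc}
Suppose that Assumption \ref{a:lc} holds for every $\theta$ and that
$L/L_a\le\bar w$. Let $(\Theta_k)$ be stationary, with a kernel whose norm on
the zero-mean functions in $L^2(\pi_a)$ is at most $1-\gamma<1$. Let $\tau$ and
$\Delta\le1/2$ be as in Theorem \ref{thm:general}, and let $n_\Delta$ be the
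largest $j$ such that the $j$ smallest $\xi_k(1)$ sum to at most $\Delta\Xi$.
Outside an event of probability at most $5e^{-\tau}$, V1--V3 imply
\[
  |E_n(f)-\pi(f)|\le\Delta+\frac{2\bar w}{\Xi}\Big(n_\Delta+\sqrt{n\tau/\gamma}\Big).
\]
\end{corollary}

\begin{proof}
The function $h=(L/L_a)(f^*-\pi(f))$ has $\pi_a$-mean zero and takes values in
an interval of length $\bar w$. For such a function, Hoeffding's inequality for
Markov chains \cite[Theorem 1]{fjs} gives
\[
  \P\Big(\Big|\sum_kh(\Theta_k)\Big|>v\Big)
  \le2\exp\Big(-\frac{\gamma}{2-\gamma}\,\frac{2v^2}{n\bar w^2}\Big).
\]
Take $v=\bar w\sqrt{n\tau/\gamma}$. Under \eqref{eq:general}, at most
$n_\Delta$ indices lie outside $\cG$, and $\sum_{k\in\cG}w_k\ge\Xi/2$. Removing
those indices changes $\sum_kh(\Theta_k)$ by at most $\bar wn_\Delta$. Dividing
by $\sum_{k\in\cG}w_k$ gives the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
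\section{Certificates without reference values}
\label{sec:main-proofs}

To obtain the results of Section \ref{sec:method}, we take the unknown numbers
$\bar U_t$ as references, with $R=2$, and verify V1 by induction on time. For
$m\ge T$ we then have $\Gamma\le4(1-1/m)^{-m}\le16$.

\begin{proof}[Proof of Theorem \ref{thm:single}]
The model formed by the first $t$ steps has likelihood $\bar U_{t+1}$. It
satisfies Assumption \ref{a:lc}, because for $t<T$ the function
$\psi_tG_t=\int C_{t+1}\psi_{t+1}\,\ud z_{t+1}$ is log-concave by Pr\'ekopa's
theorem. Apply Theorem \ref{thm:general} with $n=1$ to each of these $T$
models, using a constant test function when $t<T$. In each application, the
number $\Delta$ of that theorem is at most the present $\Delta$. The
exceptional events have total probability at most $3Te^{-\tau}$.

Consider a regular run outside these events. Checks V2 and V3 hold at every
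horizon, and $\cV_1$ holds because $U_1=\bar U_1$. If $\cV_t$ holds, then
\eqref{eq:general} at horizon $t$ gives $|\bar U_{t+1}/U_{t+1}-1|\le1/2$, which
implies $\cV_{t+1}$ when $t<T$. Hence $\cV_T$ holds. The application at horizon
$T$ now gives the claim, since
$\Delta\mapsto\Delta/\max\{1,\log(1/\Delta)\}$ is increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase2}]
Condition on $\Theta_{1:n}$. Apply the preceding proof to each filter, with
$\sigma_0$ and $\tau+\log(nT)$ in place of $\sigma$ and $\tau$. Outside an event
of probability $3e^{-\tau}$, regularity of all the runs implies V1 with
$\ell_{k,t}=\bar U_{k,t}$ and $R=2$, and also $w_k\le\frac32\xi_k(1)$ for all
$k$. Outside a further event of probability $3e^{-\tau}$, Theorem
\ref{thm:general} gives \eqref{eq:general}. Then
\[
  \sum_{k\notin\cG}w_k\le\tfrac32\Delta\Xi
  \qquad\text{and}\qquad
  (1-\Delta)\Xi\le\sum_{k\in\cG}w_k\le(1+\Delta)\Xi .
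\]
This proves the second claim. It also shows that the indices outside $\cG$
carry at most a fraction $\frac32\Delta$ of $\sum_kw_k$. Including them changes
the weighted average in \eqref{eq:general} by at most this amount.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Efficiency and examples}
\label{sec:efficiency}

We next show that the checks are passed at a moderate cost when the filter is
stable. The condition below is a standard one in the a priori theory
\cite{cdg,alv}. The validity of the certificate does not depend on it.

\begin{proposition}
\label{prop:efficiency}
Fix $\Theta_{1:n}$, and suppose that each of the $n$ models has positive and
finite $\bar U_t$ and satisfies
\begin{equation}
  Q_{s+1}\cdots Q_tG_t\le\beta\,\bar U_{t+1}/\bar U_s
  \qquad\text{for all }1\le s\le t\le T,
  \label{eq:stable}
\end{equation}
where the left-hand side is $G_t$ when $s=t$. Let $\delta\in(0,1)$,
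$\eta\defeq\log(3nmT/\delta)$ and
$n_{\mathrm{eff}}\defeq(\sum_kw_k)^2/\sum_kw_k^2$. If $m\ge96\beta T\eta$, then
with probability at least $1-\delta$ all $\hat L_k$ are positive, and
\[
  \max_{k,t}\hat\sigma_{k,t}^2\le\frac{12\beta T\eta}{m}
  \qquad\text{and}\qquad
  \hat\sigma^2\le\frac{36\beta T\eta}{m\,n_{\mathrm{eff}}}.
\]
\end{proposition}

The proof is given in Appendix \ref{app:efficiency}. Consider bootstrap filters
which satisfy Assumption \ref{a:lc} and \eqref{eq:stable}, and take
$\tau=\log(6/\delta)$. Then $K\le\eta$ and $\tau+\log(nT)\le\eta$. So there is
an absolute constant $C$ such that, for $m\ge C\beta T\eta^4$, Theorem
\ref{thm:phase2} issues with probability at least $1-\delta$ a certificate of
width at most
\[
  C\eta^2\sqrt{\frac{\beta T}{m\,n_{\mathrm{eff}}}}.
\]
Up to logarithms, these are the usual particle number and the usual Monte Carlo
rate. The two conditions can hold together uniformly in $T$.

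\begin{example}
Let $Z_1$ and $Z_{t+1}-Z_t/2$ be independent standard Gaussian variables, and
let $g_t(z)=\frac12e^{-|y_t-z|}$ with $|y_t|\le c$. The bootstrap filter
satisfies Assumption \ref{a:lc}. The function $h=Q_{s+1}\cdots Q_tG_t$ is $g_s$
times a function of $z_s$ whose logarithm has Lipschitz constant at most
$\sum_{j\ge1}2^{-j}=1$. So $h$ is largest at $y_s$, and
$h(z)\ge h(y_s)e^{-2|z-y_s|}$.

Let $m_s$ be the first absolute moment of the predictive distribution at time
$s$. Weighting by $g_s$ does not increase the mean of $|z-y_s|$, so
$m_{s+1}\le(m_s+2c)/2+1$, and hence $m_s\le2c+2$. The predictive mean of $h$ is
$\bar U_{t+1}/\bar U_s$. Jensen's inequality now gives \eqref{eq:stable} with
$\beta=e^{6c+4}$.
\end{example}

The last two examples show that the weights of the individual steps cannot
replace the genealogy, and that a logarithmic factor is needed.

\begin{example}
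\label{ex:stepwise}
Let every $M_t$ be standard Gaussian, $G_t=\exp(z_1/\sqrt T)$ and $m=T$.
Assumption \ref{a:lc} holds with $\varphi_t=0$, and $L=e^{T/2}$. With
probability tending to one as $T\to\infty$, all the initial particles have
modulus at most $2\sqrt{\log T}$. Then every weight at every step is $1+o(1)$,
so the usual effective sample size is always $(1-o(1))m$. Nevertheless
$\hat L/L\le\exp(2\sqrt{T\log T}-T/2)$.
\end{example}

\begin{example}
Let $T=1$, let $M_1$ be the standard exponential density, and let
$G_1(z)=e^z\,\ind(z\le\log^2m)$. Assumption \ref{a:lc} holds with
$\varphi_1=0$, and $L=\log^2m$. With probability tending to one, no particle is
truncated, and the weights agree with independent variables $W_i$ such that
$\P(W_i>v)=1/v$ for $v\ge1$. It is classical that $\sum_iW_i/(m\log m)\to1$ in
probability and that $\sum_iW_i^2/m^2$ is tight. So $\hat\sigma_1\log m$ is
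tight, whereas $\hat L/L\to0$. Consequently $\log(2mT)$ cannot be replaced by
$o(\log m)$ in Theorem \ref{thm:single}.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

Under Assumption \ref{a:lc}, a particle filter is unlikely to fail while its
genealogy stays diverse. The assumption can be verified by inspecting the
model, and the diagnostic costs one integer label per particle. This gives a
finite-sample basis for using the correction phase of \cite{vhf} to validate an
approximation.

The results have several limitations. Our numerical constants are not
optimised, and they are too large for routine use. Theorem \ref{thm:phase2}
concerns the error of Phase 2 only: it cannot reveal a mode of the
hyperparameter posterior which Phase 1 never visits. Corollary \ref{cor:mcmc}
covers both phases, but needs bounds on the marginal weight and on the spectral
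gap.

We have treated multinomial resampling at every step. It makes families merge
even when the weights are constant, and our bounds deteriorate exponentially in
$T/m$. So they do not cover the use of very few particles with an excellent
proposal, as in the $\psi$-APF experiments of \cite{vhf}. That would require a
version of Proposition \ref{prop:compare} \ref{item:upper} for stratified or
adaptive resampling, which we leave open. Finally, the proof of Theorem
\ref{thm:general} uses log-concavity only through Proposition
\ref{prop:structure}. A similar inequality for another class of models would
give a certificate for that class.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Proofs about the comparison with a branching process}
\label{app:compare}

Recall that the events $\cV_t\in\cF_{t-1}$ decrease in $t$. The event $\cV_1$
is non-random, and we may assume that it holds.

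\begin{proof}[Proof of Proposition \ref{prop:compare} \ref{item:lower} and
\ref{item:visit}]
Let $c_t\ge0$ be functions of $z_{1:t}$, and define $v_T=c_T$ and
$v_{t-1}=c_{t-1}+Q_t(\kappa_tv_t)$. Suppose that $v_t\le u_t$ for all $t$. We
first show that
\begin{equation}
  \E\Big[\ind_{\cV_T}\exp\Big\{-\sum_t\zeta_t(c_t)\Big\}\Big]
  \le e^{-M_1(\kappa_1v_1)}.
  \label{eq:additive}
\end{equation}
On $\cV_t$ we have $U_tv_t/m\le a_tu_t=s_t$. Since $\kappa$ is decreasing,
$1-e^{-U_tv_t/m}\ge\kappa_tv_tU_t/m$. By conditional independence and
\eqref{eq:one-step}, on $\cV_t$ and for $t\ge2$,
\[
  \E\big[e^{-\zeta_t(v_t)}\bigm|\cF_{t-1}\big]
  \le\Big(1-\frac{\zeta_{t-1}(Q_t(\kappa_tv_t))}{m}\Big)^m
  \le e^{-\zeta_{t-1}(v_{t-1}-c_{t-1})}.
\]
Thus $\ind_{\cV_t}\exp\{-\zeta_t(v_t)-\sum_{s<t}\zeta_s(c_s)\}$ is a
supermartingale. The same calculation at $t=1$ bounds its initial expectation
by $e^{-M_1(\kappa_1v_1)}$. This proves \eqref{eq:additive}.

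For \ref{item:lower}, take $c_T=\lambda G_Th$ and $c_t=0$ for $t<T$. Then
$v_t\le u_t$ and $M_1(\kappa_1v_1)=\nu_\lambda(h)$.

For \ref{item:visit}, let $t_F$ be the first time at which $z_{1:t}\in F_t$, with
$t_F=\infty$ if there is none. Take $c_t=u_t\ind(t_F=t)$. The event
$\{t_F\ge t\}$ depends only on $z_{1:t-1}$, so backward induction gives
$v_t\le u_t\ind(t_F\ge t)$. Expanding the recursions gives
$M_1(\kappa_1v_1)=\sum_t\nu_\lambda(t_F=t)=\nu_\lambda(F)$. On $\cV_T$ we have
$\zeta_t(c_t)\le\sum_i(s_t\ind_{F_t})(\bar Z_t^{(i)})$, and the claim follows
from \eqref{eq:additive}.
\end{proof}

For the opposite direction we need two elementary facts. The first is a form of
negative association \cite{dubhashi-ranjan}. For $b>0$, write
$\chi_b(v)\defeq(1-e^{-bv})/b=v\kappa(bv)$.

\begin{lemma}
\label{lem:multinomial}
Let $X_1,\ldots,X_m$ be independent and identically distributed non-negative
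random vectors, each with at most one non-zero coordinate $X_i^j$. Then
\begin{enumerate}[label=(\roman*)]
\item $\E\prod_j\big(1+\chi_b(\sum_iX_i^j)\big)
       \le\prod_j\big(1+\E\chi_b(\sum_iX_i^j)\big)$, and
\item $\E\chi_b(\sum_iX_i^j)\le\chi_{b(1-1/m)}\big(m\,\E\chi_b(X_1^j)\big)$ for
  every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi=1+\chi_b$, which is positive, bounded and increasing. For constants
$x_j\ge0$, put $\delta_j=\Phi(x_j+X_1^j)/\Phi(x_j)-1\ge0$. At most one
$\delta_j$ is non-zero, so
\[
  \E\prod_j(1+\delta_j)=1+\sum_j\E\delta_j\le\prod_j(1+\E\delta_j).
\]
Hence $\E\prod_j\Phi(x_j+X_1^j)$ does not decrease if $X_1$ is replaced by a
vector with the same marginals and independent coordinates. Make this
replacement for $X_1,\ldots,X_m$ in turn, conditioning on the other vectors.
This proves (i).

For (ii), let $q=m\,\E\chi_b(X_1^j)\le m/b$. By independence,
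\[
  \E\chi_b\Big(\sum_iX_i^j\Big)=\frac{1-(1-bq/m)^m}{b}
  =\int_0^q\Big(1-\frac{bv}{m}\Big)^{m-1}\ud v
  \le\int_0^qe^{-b(1-1/m)v}\,\ud v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare} \ref{item:upper}]
Let $b_t=(1-1/m)^{T-t}$ and
\[
  \Pi_t\defeq\prod_{j=1}^m\Big(1+\chi_{b_t}\big(\Gamma\zeta_t^j(u_t)\big)\Big).
\]
The product in the claim is $\Pi_T$. We have
$\Gamma\zeta_t^j(u_t)=\sum_iX_i^j$, where
\[
  X_i^j=\Gamma\,\frac{U_t}{m}\,u_t(\bar Z_t^{(i)})\,\ind(J_t^{(i)}=j).
\]
On $\cV_t$ we have $b_t\Gamma U_t/m\ge R^2U_t/m\ge a_t$. Since $\kappa$ is
decreasing,
\begin{equation}
  \chi_{b_t}(X_i^j)\le\Gamma\,\frac{U_t}{m}\,(\kappa_tu_t)(\bar Z_t^{(i)})\,
  \ind(J_t^{(i)}=j).
  \label{eq:chi}
\end{equation}
For $t\ge2$, \eqref{eq:one-step} and \eqref{eq:recursion} therefore give
$m\,\E[\chi_{b_t}(X_1^j)\mid\cF_{t-1}]\le\Gamma\zeta_{t-1}^j(u_{t-1})$ on
$\cV_t$. Apply both parts of Lemma \ref{lem:multinomial} conditionally, and use
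$b_t(1-1/m)=b_{t-1}$. This yields $\E[\Pi_t\mid\cF_{t-1}]\le\Pi_{t-1}$ on
$\cV_t$, so $\ind_{\cV_t}\Pi_t$ is a supermartingale. At $t=1$ the families are
independent single particles, and \eqref{eq:chi} gives
$\E\Pi_1\le(1+\Gamma\Lambda(\lambda)/m)^m\le e^{\Gamma\Lambda(\lambda)}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs about log-concave models}
\label{app:structure}

Assumption \ref{a:lc} is in force throughout this section. Although the
recursion \eqref{eq:recursion} is non-linear, it preserves log-concavity.

\begin{lemma}
\label{lem:lc}
For every $t$, the function $\psi_tu_t$ is log-concave. Equivalently,
$\log s_t-\varphi_t$ is concave.
\end{lemma}

\begin{proof}
All $u_t$ are finite, because $\kappa_tu_t\le1/a_t$. The claim holds at time
$T$, since $\psi_Tu_T=\lambda C_{T+1}$. Suppose that it holds at time $t\ge2$.

Let $h(x)=\log(1-\exp(-e^x))$, with $h(-\infty)=-\infty$. Its derivative is
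$e^x/(\exp(e^x)-1)$, which is decreasing and lies in $(0,1)$. Therefore
$H(x,y)\defeq y+h(x-y)$ is concave, and non-decreasing in each argument. Now
\[
  \log(a_t\psi_t\kappa_tu_t)=\log\psi_t+\log(1-e^{-s_t})
  =H\big(\log(\psi_ts_t),\log\psi_t\big),
\]
and both arguments of $H$ are concave functions of $z_{1:t}$. So
$\psi_t\kappa_tu_t$ is log-concave. By Pr\'ekopa's theorem, so is
\[
  \psi_{t-1}u_{t-1}=\int C_t\,\psi_t\kappa_tu_t\,\ud z_t .\qedhere
\]
\end{proof}

The next lemma treats all times at once, on the path space. This is what
prevents a loss from accumulating over the $T$ steps.

\begin{lemma}
\label{lem:dilate}
With the notation of Proposition \ref{prop:structure}, let
$A\defeq\{S\le1\}\setminus F$. Then $A^{[1/K]}\subset\{S\le e\}$.
\end{lemma}

\begin{proof}
Let $z''$ belong to a segment $I$ with $|I|<(1+1/K)|A\cap I|$. Split $I$ at
$z''$. One of the two parts, $I'$ say, satisfies the same inequality. The
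diameter of $A\cap I'$ is at least its length, so there are $z,z'\in A\cap I'$
with $(1+1/K)|z-z'|>|I'|$. If $z'$ is the one nearer to the endpoint $z''$, then
\[
  z''=z'+\epsilon(z'-z)\qquad\text{with }0\le\epsilon<1/K\le1 .
\]
Regard $s_t$ and $\varphi_t$ as functions of the whole path. At $z$ and $z'$ we
have $e^{-B}\le s_t\le1$ and $\varphi_t\le\rho$. The latter gives
$|A_t(z'-z)_{1:t}|^2\le8\rho$, and hence
\[
  \varphi_t(z'')-(1+\epsilon)\varphi_t(z')+\epsilon\varphi_t(z)
  =\tfrac12\epsilon(1+\epsilon)|A_t(z'-z)_{1:t}|^2\le8\epsilon\rho .
\]
Since $z'=(z''+\epsilon z)/(1+\epsilon)$, Lemma \ref{lem:lc} yields
\[
  \log s_t(z'')\le(1+\epsilon)\log s_t(z')-\epsilon\log s_t(z)+8\epsilon\rho
  \le\log s_t(z')+\epsilon K .
\]
Thus $s_t(z'')\le e\,s_t(z')$ for every $t$, and $S(z'')\le e\,S(z')\le e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
Write $\nu=\nu_\lambda$, $\Lambda=\Lambda(\lambda)$ and $D=D(\lambda)$. Let
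$r=p/L$, which is a log-concave probability density. Let $A$ be as in Lemma
\ref{lem:dilate}, and put $q=1-r(A)$. We have
\begin{equation}
  \lambda L\,e^{-S/2}\,r\le\nu\le\lambda L\,r .
  \label{eq:sandwich}
\end{equation}
Since $1-e^{-1/2}>1/3$, Lemma \ref{lem:defect} gives $\nu(S>1)\le3D$. So
$\nu(A^c)\le N$. By \eqref{eq:sandwich} and Lemma \ref{lem:defect},
\begin{align}
  \Lambda&\le\lambda L(1-q)+N,\label{eq:visible-bound}\\
  \lambda L-\Lambda&\le\lambda Lq+\lambda L\,r\big(\ind_A(1-e^{-S/2})\big)
  \le\lambda Lq+e^{1/2}D\le\lambda Lq+N.\label{eq:invisible-bound}
\end{align}

Consider the layer $A'=\{S\le e\}\setminus A$. Theorem \ref{thm:nsv} and Lemma
\ref{lem:dilate} give $r(S>e)\le q^{1+1/K}$, so $r(A')\ge q(1-q^{1/K})$. On the
other hand, \eqref{eq:sandwich} gives $\lambda L\,r(A')\le e^{e/2}\nu(A')\le4N$.
Therefore
\begin{equation}
  \lambda L\,q\,(1-q^{1/K})\le4N .
  \label{eq:layer}
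\end{equation}
As $1-q^{1/K}\ge(1-q)/K$, we obtain $\lambda L\min\{q,1-q\}\le8KN$. If
$q\ge1/2$, then \eqref{eq:visible-bound} gives $\Lambda\le9KN$. If $q<1/2$, then
\eqref{eq:invisible-bound} gives $\lambda L-\Lambda\le9KN$. This proves
\ref{item:dichotomy}.

Under the hypothesis of \ref{item:refined}, we have $9KN<\Lambda$, so $q<1/2$.
Then $\lambda Lq\le8KN\le\delta\lambda L$, that is, $q\le\delta$. With
$K'=K/\log(1/\delta)\ge1$, it follows that
$1-q^{1/K}\ge1-e^{-1/K'}\ge1/(2K')$. Now \eqref{eq:layer} gives
$\lambda Lq\le8K'N$, and \eqref{eq:invisible-bound} completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof about efficiency}
\label{app:efficiency}

\begin{proof}[Proof of Proposition \ref{prop:efficiency}]
Fix one filter and a horizon $t$. Let
$h_s=Q_{s+1}\cdots Q_tG_t/\bar U_{t+1}$ and $b=3\beta/(2m)$. Let
$\mathcal{B}_s\in\cF_{s-1}$ be the event that $|U_i/\bar U_i-1|\le1/2$ for all
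$i\le s$. Let $X_s$ be either $\zeta_s(h_s)$, started from $X_0=1$, or
$\zeta_s^j(h_s)$, started from $X_1\le b$.

After the start, \eqref{eq:one-step} and \eqref{eq:stable} show that on
$\mathcal{B}_s$, given $\cF_{s-1}$, the variable $X_s$ is a sum of independent
terms in $[0,b]$ with total mean $X_{s-1}$. For $|c|b\le1$, convexity gives
\[
  \E[e^{cX_s}\mid\cF_{s-1}]\le\exp\Big\{\frac{e^{cb}-1}{b}X_{s-1}\Big\}
  \le\exp\{(c+bc^2)X_{s-1}\}\qquad\text{on }\mathcal{B}_s .
\]
Let $|c|\le1/(4bT)$. The numbers $c_i=c+4bic^2$, $0\le i\le T$, satisfy
$|c_i|\le2|c|$, and $c_i+bc_i^2\le c_{i+1}$ for $i<T$. Iterating, we obtain
\[
  \E\big[\ind_{\mathcal{B}_t}e^{cU_{t+1}/\bar U_{t+1}}\big]\le e^{c+4bTc^2},
  \qquad
  \E\big[\ind_{\mathcal{B}_t}e^{cY_t^j/\bar U_{t+1}}\big]\le e^{2cb}\quad(c>0).
\]
Take $c=\pm1/(16bT)$ in the first bound and $c=1/(4bT)$ in the second. With
$q\defeq4bT\eta=6\beta T\eta/m$, Markov's inequality gives
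\[
  \P\Big(\mathcal{B}_t,\ \Big|\frac{U_{t+1}}{\bar U_{t+1}}-1\Big|>\frac12\Big)
  \le2e^{-1/(64bT)}\le2e^{-\eta},
  \qquad
  \P\Big(\mathcal{B}_t,\ \frac{Y_t^j}{\bar U_{t+1}}>q\Big)\le2e^{-\eta}.
\]
The union of these events over $k$, $t$ and $j$ has probability at most
$nT(2+2m)e^{-\eta}\le\delta$. Outside it, induction on $t$ shows that
$U_{t+1}/\bar U_{t+1}\in[1/2,3/2]$ and $Y_t^j\le q\bar U_{t+1}$ for every
filter and all $t$ and $j$. Hence
$\hat\sigma_t^2\le\max_jY_t^j/U_{t+1}\le2q$, and
\[
  \hat\sigma^2\le\frac{\frac32q\sum_kw_k^2}{(\frac12\sum_kw_k)^2}
  =\frac{6q}{n_{\mathrm{eff}}}.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
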